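\documentclass[preprint,1p,times]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\ch}{\rightsquigarrow}
\newcommand{\Proof}{\noindent\textit{Proof:} }

\begin{document}

\begin{frontmatter}

\title{Metric-independent chain recurrence of Lie group automorphisms and chain control sets of discrete-time linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a noncompact manifold, chain control sets depend on the metric. We study the strong chain control sets, for which chains are required in every Riemannian metric. For an arbitrary automorphism of a connected Lie group we determine the whole strong chain relation. The chain recurrent set is a closed subgroup, and the chain classes are finite unions of its components. Modulo the central torus, its Lie algebra is spanned by the lower halves of the Jordan chains with eigenvalues of modulus one. If a discrete-time linear system has, for every control, a full trajectory in one fixed compact set, then its strong chain control sets are exactly the products of a single compact set with these classes. Without this hypothesis, a one-input system on a nilpotent group can have uncountably many strong chain control sets.
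\end{abstract}

\end{frontmatter}

\section{Introduction}

A state $y$ is chain reachable from $x$ when $x$ can be steered to $y$ along pieces of trajectories separated by arbitrarily small jumps. The chain control sets are the maximal controlled invariant regions in which all states are chain reachable from one another (see Colonius; Kliemann \cite{CK}). On a noncompact state space it matters how the jumps are measured. For the shear $(x,y)\mapsto(x+y,y)$ the whole plane is chain transitive in the Euclidean metric, but only the line of fixed points is chain recurrent if the jumps must shrink fast enough at infinity. Hurley \cite{Hur} introduced a notion of chain that depends only on the topology, and Colonius; Santana \cite{CS} used it to define \emph{strong} chain control sets. It amounts to asking for chains in every Riemannian metric.

For linear systems on Lie groups, the available descriptions refer to one chosen metric. Colonius; Santana; Viscovini \cite{CSV} treat $\R^n$ with the Euclidean metric. For continuous time and a left-invariant metric, Da Silva \cite{DS} obtains a unique compact chain control set when the central subgroup of the drift is compact. In the same setting, Da Silva; Pariapaza Mamani \cite{DP} show that the chain recurrent set of a flow of automorphisms of a decomposable group is the central subgroup. The recurrent set of a flow of automorphisms was found by Ayala; Da Silva; Jouan \cite{ADJ}. In discrete time, Cavalheiro; Cossich; Santana \cite{CCS} consider systems on the affine group of the line whose inputs act in a contracting direction. They show that the chain control set is unique and is a union of infinitely many control sets with empty interior. Their distance is the Euclidean one on the half-plane, which is neither left nor right invariant. This raises the question of which part of the picture belongs to the system and which part to the metric.

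In this work we answer the question completely for the drift, that is, for any automorphism $\alpha$ of any connected Lie group $G$ (Theorem \ref{A}). The strong chain recurrent set of $\alpha$ is a closed subgroup $P$. Modulo the largest central torus, the Lie algebra of $P$ takes $\lceil m/2\rceil$ dimensions from each Jordan block of $d\alpha$ of size $m$ whose eigenvalue has modulus one, and nothing from the other blocks. The chain classes are the orbits, on the components of $P$, of the group generated by $\alpha$ and by a second automorphism whose order divides four. They are finite unions of components, and none is chain reachable from another. If $\alpha$ is conjugation by a unipotent element of a semisimple group, then $P$ is the Jacobson--Morozov parabolic subgroup.

We then consider linear systems in which every control has a full trajectory in one fixed compact set. This holds, for instance, if the inputs lie in an invariant subgroup built from compact and hyperbolic pieces. The strong chain control sets of such a system are the sets $DC$, where $D$ is one compact set and $C$ runs through the chain classes of $\alpha$ (Theorem \ref{B}). In particular, the set found in \cite{CCS} is chain controllable in every Riemannian metric. If $G$ has no central torus and the inputs act in contracting directions, the strong chain control set of the identity is a union of control sets exactly when the Jordan blocks with eigenvalue of modulus one have size at most two (Corollary \ref{union}). We do not describe the strong chain control sets for arbitrary inputs. Proposition \ref{wild} shows that there can then be uncountably many.

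The main step is to find the limit of the graphs of the iterates of $\alpha$ in $G\times G$, including the components that do not pass through the identity. Limits of such graphs are familiar for semisimple groups from the wonderful compactification \cite{DCP}, and the subspace that appears here is a term of the monodromy filtration \cite[1.6]{Del}. The passage from the limit to chains uses Auslander's idea \cite{Aus} of building Lyapunov functions from a closed transitive relation.

The paper is organized as follows. Section 2 contains the definitions and the results that we quote. In Section 3 the limit of the graphs is computed. Sections 4 and 5 describe the chain classes of $\alpha$ and the strong chain control sets of the system. Section 6 deals with control sets and with uniqueness.

\section{Preliminaries}

Let $G$ be a connected Lie group with identity $e$ and Lie algebra $\g$. For a Lie group $H$ we write $H^\circ$ for its identity component and $\pi_0(H)=H/H^\circ$. A set is \emph{bounded} if its closure is compact. A discrete-time linear system on $G$ (see \cite{CCS}) has the form
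\begin{equation*}
\Sigma:\quad x_{k+1}=f_{u_k}(x_k)=b(u_k)\,\alpha(x_k),\qquad u_k\in U.
\end{equation*}
Here $\alpha$ is an automorphism of $G$, the set $U\subset\R^m$ is a compact convex neighborhood of $0$, and $b:U\to G$ is continuous with $b(0)=e$. The space $\cU=U^{\Z}$ carries the product topology and the shifts $\Theta_k$. The solutions satisfy
\begin{equation}\label{transl}
\varphi(k,xg,u)=\varphi(k,x,u)\,\alpha^k(g),\qquad k\in\Z.
\end{equation}
A \emph{control set} is a maximal nonempty set such that each of its points has a forward trajectory in the set and can be steered arbitrarily close to each of its points.

\begin{definition}
Let $\cV$ be an open neighborhood of the diagonal of $G\times G$ and let $k\ge1$. A $(\cV,k)$-chain from $x$ to $y$ consists of points $x=x_0,\dots,x_n=y$ with $n\geq 1$, controls $u^i\in\cU$ and times $k_i\ge k$ such that
\[
(\varphi(k_i,x_i,u^i),x_{i+1})\in\cV,\qquad 0\le i<n.
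\]
Its length is $\sum k_i$. We write $x\ch y$ if such a chain exists for every $(\cV,k)$. Chains with zero controls are called chains of $\alpha$, and the corresponding relation is $\ch_\alpha$.
\end{definition}

\begin{definition}
A nonempty set $E\subset G$ is a strong chain control set if
\begin{itemize}
\item[1-] every $x\in E$ has a control $u$ with $\varphi(k,x,u)\in E$ for all $k\in\Z$,
\item[2-] $x\ch y$ for all $x,y\in E$,
\item[3-] $E$ is maximal with these properties.
\end{itemize}
\end{definition}

\begin{remark}\rm
One has $x\ch y$ if and only if $y$ is chain reachable from $x$, in the usual sense, for every Riemannian metric. Indeed, each set $\{d<\varepsilon\}$ is a possible $\cV$. Conversely, given $\cV$ and a Riemannian distance $d$, there is a positive $1$-Lipschitz function $r$ such that $d(z,z')<r(z)$ implies $(z,z')\in\cV$. Multiply the length element by a smooth function that is at least $2/r$. Then all pairs at distance less than $1$ lie in $\cV$.
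\end{remark}

The following facts are immediate from the definition.
\begin{itemize}
\item[(F1)] For fixed $(\cV,k)$, the pairs joined by a $(\cV,k)$-chain form an open transitive relation.
\item[(F2)] For compact $\Omega\subset G$, the set $\{(z,z'):(hz,hz')\in\cV\text{ for all }h\in\Omega\}$ is again an open neighborhood of the diagonal.
\item[(F3)] Let $Y$ be closed and $Y'$ open, with $f_u(Y)\subset Y'\subset Y$ for all $u\in U$. Put $\cV=\{(z,z'):z\notin\bigcup_uf_u(Y)\text{ or }z'\in Y'\}$. Then $\cV$ is an open neighborhood of the diagonal, and every $(\cV,1)$-chain that starts in $Y$ ends in $Y'$.
\end{itemize}

Let $T$ be the largest torus in the center of $G$. We say that $G$ has \emph{no central torus} if $T=\{e\}$. This holds for simply connected groups. It also holds for $G/T$, because the preimage of a central torus of $G/T$ is a normal torus of the connected group $G$, hence central.

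Write the real Jordan decomposition of $A=d\alpha_e$ as $A=A_e\,e^{S}e^{N}$. The factors commute, $A_e$ generates a bounded group, $S$ is diagonalizable over $\R$, and $N$ is nilpotent. Both $S$ and $N$ are derivations. Let $\g^-,\g^0,\g^+$ be the sums of the eigenspaces of $S$ with negative, zero and positive eigenvalues, and put
\begin{equation*}
W=\sum_{i\ge0}\ \g^0\cap\ker N^{i+1}\cap\operatorname{Im}N^{i}.
\end{equation*}
If $\g^0$ is split into Jordan chains $e_m\mapsto\dots\mapsto e_1\mapsto0$ of $N$, then $W$ is spanned by the vectors $e_1,\dots,e_{\lceil m/2\rceil}$ of each chain.

We shall use the following known results.
\begin{itemize}
\item[(T1)] (Dani \cite{Dani}) If $G$ has no central torus, then $\operatorname{Aut}(G)$ is an open subgroup of finite index of a real algebraic subgroup of $GL(\g)$.
\item[(T2)] (Ado, see \cite[I.7]{Bou}) A real Lie algebra has a faithful finite-dimensional representation in which its nilradical acts by nilpotent matrices.
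\item[(T3)] (van den Dries; Miller \cite{vDM}) A set definable over the real field from the exponential function and restrictions of analytic functions to compact cubes has finitely many components.
\item[(T4)] ({\L}ojasiewicz \cite{Loj}) The components of a semianalytic set are semianalytic and form a locally finite family. If $p$ is in the closure of a semianalytic set $X$, there is an analytic curve $c$, defined near $0$, with $c(0)=p$ and $c(\tau)\in X$ for $\tau>0$.
\item[(T5)] (Nachbin; Minguzzi, see \cite{Min}) Let $\preceq$ be a closed preorder on a locally compact, $\sigma$-compact metric space. Let $F_0$ and $F_1$ be disjoint closed sets such that $F_0$ contains the successors of its points and $F_1$ contains the predecessors of its points. Then there is a continuous function $h$ with values in $[0,1]$, equal to $0$ on $F_0$ and to $1$ on $F_1$, with $h(z')\le h(z)$ whenever $z\preceq z'$.
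\end{itemize}

Suppose that $G$ has no central torus. A real algebraic group containing $A$ contains the one-parameter groups $e^{tS}$ and $e^{tN}$. By (T1) they are the differentials of commuting flows $\eta_t$ and $\nu_t$ of automorphisms of $G$. Hence
\begin{equation}\label{jordan}
\alpha=\kappa\circ\psi_1,\qquad \psi_t=\eta_t\circ\nu_t,
\end{equation}
where the powers of $\kappa$ are dense in a compact group $\cK\subset\operatorname{Aut}(G)$ that commutes with both flows.

\section{The limit of the graphs}

In this section $G$ has no central torus, and $\eta_t,\nu_t$ are any commuting flows of automorphisms whose generators $S$ and $N$ are diagonalizable over $\R$ and nilpotent, respectively. Put $\psi_t=\eta_t\circ\nu_t$. Let $G_0$ be the group of fixed points of $\eta$, which may be disconnected. It normalizes the connected nilpotent subgroups $G^\pm=\exp\g^\pm$. We study the set
\begin{equation*}
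R=\{\lim\,(x_i,\psi_{t_i}(x_i)) : x_i\in G,\ t_i\to+\infty\}\subset G\times G .
\end{equation*}

\begin{lemma}\label{linear}
As $t\to+\infty$, the graph of $e^{t(S+N)}$ converges in the Grassmannian of $\g\times\g$ to a subspace $\mathfrak r=\mathfrak r_0+(\g^-\times\g^+)$, where $\mathfrak r_0\subset W\times W$ projects onto $W$ in both factors.
\end{lemma}

\Proof On $\g^-$ the map tends to zero, and on $\g^+$ its inverse does. In $SL(2,\R)$, for $t>0$,
\begin{equation}\label{sl2}
\begin{pmatrix}1&t\\0&1\end{pmatrix}=v_t\,a_t\,w\,v_t,\quad
v_t=\begin{pmatrix}1&0\\1/t&1\end{pmatrix},\
a_t=\begin{pmatrix}t&0\\0&1/t\end{pmatrix},\
w=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\end{equation}
Let $SL(2,\R)$ act linearly on $\g^0$, irreducibly on each Jordan chain, so that the left side of (\ref{sl2}) acts as $e^{tN}$. Let $V_j$ be the subspace on which $a_t=t^j$. Then $W=\bigoplus_{j\ge0}V_j$ and $wV_j=V_{-j}$. The graph of $a_tw$ over $V_j$ tends to $V_j\times0$ if $j>0$ and to $0\times V_{-j}$ if $j<0$. For $j=0$ it is the graph of $w|_{V_0}$. Since $v_t\to I$, the graph of $e^{tN}$ has the same limit as that of $a_tw$. $\blacksquare$

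\medskip
Let $O\subset\g$ be the set of all $Y$ such that the eigenvalues of $\ad Y$ have modulus less than $1$. It is open and invariant under automorphisms, and it contains $\g^\pm$.

\begin{lemma}\label{proper}
If $Y_i\in O$ and the sequence $\exp Y_i$ is bounded, then $Y_i$ is bounded.
\end{lemma}

\Proof The matrices $M_i=e^{\ad Y_i}$ are bounded, and their spectra lie in a fixed compact subset of the open right half-plane. For a fixed contour,
$\ad Y_i=\frac1{2\pi \sqrt{-1}}\oint\log\zeta\,(\zeta-M_i)^{-1}d\zeta$, and this is bounded by Cramer's rule. So $Y_i=Y_i'+Z_i$ with $Y_i'$ bounded and $Z_i$ central, and $\exp Z_i$ is bounded. The identity component of the center is a closed vector group, so $Z_i$ is bounded. $\blacksquare$

\begin{lemma}\label{cell}
The product map $G^+\times G_0\times G^-\to G$ is a diffeomorphism onto an open set. If $\eta_t(x)\to e$ as $t\to\pm\infty$, then $x\in G^\mp$.
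\end{lemma}

\Proof The map is a local diffeomorphism because $\g=\g^+\oplus\g^0\oplus\g^-$. By Lemma \ref{proper}, the identity is the only element of $G^+$ with bounded forward $\eta$-orbit. If $n_1^+g_1n_1^-=n_2^+g_2n_2^-$, then $(n_2^+)^{-1}n_1^+$ has such an orbit, so $n_1^+=n_2^+$. Cancelling this factor, applying $\eta_t$ and letting $t\to+\infty$ gives $g_1=g_2$. This proves injectivity. The last assertion holds because $\eta$ is linear in exponential coordinates near $e$. $\blacksquare$

\medskip
The next proposition is the central step of the paper.

\begin{proposition}\label{limit}
The set $R$ has the following properties.
\begin{itemize}
\item[(a)] For every $(x,y)\in R$ there are points $x_t$, defined for all large real $t$, with $x_t\to x$ and $\psi_t(x_t)\to y$. In particular, $R$ is a subgroup of $G\times G$.
\item[(b)] There is a subgroup $R_0\subset G_0\times G_0$, whose two projections have the same image $P$, such that
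\begin{equation}\label{split}
R=\{(xn^-,n^+y):(x,y)\in R_0,\ n^\pm\in G^\pm\}.
\end{equation}
\item[(c)] For every $x\in P$, the pair $(x,x)$ lies in the composite relation $R_0\circ R_0\circ R_0\circ R_0$.
\end{itemize}
\end{proposition}

\Proof \emph{Step 1: reduction to the universal cover.} Write $G=\widetilde G/\Gamma$ and lift the flows. Let $Z$ be the center of $\widetilde G$. Then $\Gamma\cap Z^\circ=\{e\}$, since otherwise $G$ would contain a central circle. A point of $R$ gives sequences $x_i\to x$ and $y_i\to y$ in $\widetilde G$ with $\psi_{t_i}(x_i)=\gamma_iy_i$ and $\gamma_i\in\Gamma$. We claim that the $\gamma_i$ take finitely many values.

Choose compact cubes $K_x$ and $K_y$ around $x$ and $y$ in analytic charts, with $K_yK_y^{-1}\cap Z\subset Z^\circ$. Since $S+N$ has real spectrum, (T3) shows that
\[
\{(t,x')\in\R\times K_x:\ e^{t(S+N)}\Ad(x')e^{-t(S+N)}\in\Ad(K_y)\}
\]
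has finitely many components. The continuous map $(t,x')\mapsto\psi_t(x')$ sends this set into $ZK_y$. The sets $zZ^\circ K_y$, for $zZ^\circ\in\pi_0(Z)$, are closed, disjoint and locally finite, so the image meets only finitely many of them. As $\Gamma$ injects into $\pi_0(Z)$, the claim follows.

Along a subsequence $\gamma_i$ is constant. Hence $R$ is the image of the corresponding set for $\widetilde G$. Properties (a)--(c) pass to this image, so from now on we assume that $G$ is simply connected.

\smallskip
\emph{Step 2: removal of the hyperbolic part.} Apply (T2) to the semidirect product $\g\rtimes\R^2$ defined by $S$ and $N$. This gives a representation $\rho$ of $G$, faithful on $\g$ and nilpotent on the nilradical of $\g$. Let $S'$ be the real diagonalizable part of the matrix that represents $S$, and let $N'$ be the nilpotent part of the matrix that represents $N$. They commute. Jordan decompositions are compatible with $\ad$ and with restriction to the invariant subspace $\rho(\g)$, so
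\[
\rho(\eta_tx)=e^{tS'}\rho(x)e^{-tS'},\qquad \rho(\nu_tx)=e^{tN'}\rho(x)e^{-tN'}.
\]
The group $\Lambda=\ker\rho$ is discrete and invariant under both flows. It is therefore central and fixed pointwise by both flows.

Let $(x,y)=\lim(x_i,\psi_{t_i}x_i)$. Decompose the space of matrices into eigenspaces of $\ad S'$. Since $e^{\pm tN'}$ grows polynomially, $\rho(x)$ has no component with positive eigenvalue. So $\rho(\eta_tx)$ converges as $t\to+\infty$, with exponentially small derivative. The limit is invertible, because the determinant is constant. It follows that the curve $\eta_t(x)$, $t\ge0$, has finite length in a left-invariant metric of $G$, and so it converges to some $x_0\in G_0$. By Lemma \ref{cell}, $x=x_0n^-$ with $n^-\in G^-$. In the same way $y=n^+y_0$ with $n^+\in G^+$ and $y_0\in G_0$.

For large $i$, both $x_i$ and $\psi_{t_i}x_i$ lie in the open set of Lemma \ref{cell}. If $g_i$ is the $G_0$-component of $x_i$, then $\nu_{t_i}g_i$ is that of $\psi_{t_i}x_i$. Thus $(x_0,y_0)$ lies in
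\[
R_0=\{\lim\,(g_i,\nu_{t_i}g_i):g_i\in G_0,\ t_i\to+\infty\}.
\]
Conversely, if $(g_i,\nu_{t_i}g_i)\to(x_0,y_0)$ with $g_i\in G_0$, then the points $\psi_{-t_i}(n^+)g_in^-$ tend to $x_0n^-$, and their images under $\psi_{t_i}$ tend to $n^+y_0$. This proves (\ref{split}), and it reduces (a) to the same statement for $\nu$ on $G_0$.

\smallskip
\emph{Step 3: continuation through $t=\infty$.} Let $(x,y)\in R_0$. Consider the equation
\begin{equation}\label{an}
e^{N'/s}\rho(x')e^{-N'/s}=\rho(y'),\qquad (s,x',y')\in(\R\setminus\{0\})\times G_0\times G_0 .
\end{equation}
After multiplication by a power of $s$ it is analytic at $s=0$ as well, so its solutions with $s>0$ form a semianalytic subset of $\R\times G_0\times G_0$. On this set the element $y'^{-1}\nu_{1/s}(x')\in\Lambda$ is locally constant. By (T4), the point $(0,x,y)$ is in the closure of a component on which this element is $e$. Applying (T4) again and reparametrizing, we get an integer $q\ge1$ and an analytic curve $p(\tau)=(x(\tau),y(\tau))$ in $G_0\times G_0$ with $p(0)=(x,y)$ and
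\begin{equation}\label{arc}
\nu_{\tau^{-q}}(x(\tau))=y(\tau)\qquad\text{for small }\tau>0.
\end{equation}
This proves (a) and shows that $R_0$ is a group. By analyticity, $p(\tau)$ solves (\ref{an}) with $s=\tau^q$ for small $\tau<0$ too.

We claim that $q$ can be taken odd. Suppose it is even. For fixed $s$ the solutions of (\ref{an}) form a group, and for $s=\tau^q$ this group contains both $p(\tau)$ and $p(-\tau)$. Write $p(\tau)^{-1}p(-\tau)=\exp\xi(\tau)$, where $\xi=(X,Y)$ is analytic and $\xi(0)=0$. The matrices $e^{N'/s}\rho(X)e^{-N'/s}$ and $\rho(Y)$ have the same exponential and small eigenvalues, so they are equal. That is, $Y=e^{N/s}X$. Hence the curve of midpoints
\[
p(\tau)\exp(\xi(\tau)/2)
\]
also satisfies (\ref{arc}). It is even in $\tau$, because $\xi(-\tau)=-\xi(\tau)$. So it is an analytic function of $\tau^2$, and we may replace $q$ by $q/2$. Repeating this proves the claim.

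With $q$ odd, $\tau^{-q}\to-\infty$ as $\tau\to0^-$. By (\ref{an}) there is a constant $\lambda\in\Lambda$ with $\nu_{\tau^{-q}}(x(\tau))=y(\tau)\lambda$ for small $\tau<0$. Therefore $(y\lambda,x)\in R_0$. Since $(\lambda,\lambda)\in R_0$, all consecutive pairs in the list
\begin{equation}\label{four}
x,\quad y,\quad x\lambda^{-1},\quad y\lambda^{-1},\quad x\lambda^{-2}
\end{equation}
belong to $R_0$. In particular $x$ is a second coordinate and $y$ is a first coordinate of an element of $R_0$, which proves (b). For (c) it remains to show that $\lambda^2=e$.

\smallskip
\emph{Step 4: the order of $\lambda$.} Let $Q$ be the quotient of $G$ by the connected subgroup whose Lie algebra is the nilradical. This subgroup meets $\Lambda$ trivially, because $\rho$ is faithful and nilpotent on its Lie algebra. So it suffices to show that $\lambda^2$ has trivial image in $Q$.

The group $Q$ is simply connected and has reductive Lie algebra. A derivation maps the radical into the nilradical. Hence $\nu_t$ acts on $Q$ as conjugation by $\exp tE$, where $E$ is a nilpotent element of the semisimple part. If $E=0$, all terms of (\ref{four}) have the same image in $Q$ and we are done.

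Otherwise, by the Jacobson--Morozov theorem, $E$ belongs to an $\mathfrak{sl}_2$-triple with neutral element $H$. Lift (\ref{sl2}) to the universal cover of $SL(2,\R)$ and map it to $Q$. For $t>0$ we get
\[
\exp tE=v_ta_twv_t,\qquad v_t\to e,\qquad a_t=\exp((\log t)H),
\]
where $w\in Q$ does not depend on $t$, $\Ad(w)H=-H$ and $\Ad(w)^4=I$. Let $L$ and $Q^\pm$ be the groups $G_0$ and $G^\pm$ attached to the flow of conjugations by $\exp rH$ on $Q$. Let $\ell:LQ^+\to L$ be the projection.

Suppose that $(x_i,\nu_{t_i}x_i)\to(x',y')$ in $Q\times Q$. Then conjugation by $a_{t_i}$ takes a sequence tending to $wx'w^{-1}$ to a sequence tending to $y'$. By Step 2 with $N=0$, we have $wx'w^{-1}=ln^-$ and $y'=n^+l$ for some $l\in L$ and $n^\pm\in Q^\pm$. As $w$ normalizes $L$ and interchanges $Q^+$ and $Q^-$, this says that
\begin{equation}\label{weyl}
x',y'\in LQ^+,\qquad \ell(y')=w\,\ell(x')\,w^{-1}.
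\end{equation}
Apply (\ref{weyl}) four times along (\ref{four}). Since $w^4$ is central, the images of $x$ and $x\lambda^{-2}$ have the same projection to $L$. The image of $\lambda$ is central, so it lies in $L$, and therefore its square is trivial. $\blacksquare$

\begin{proposition}\label{groups}
The projections $P^+=PG^-$ and $P^-=G^+P$ of $R$, and the group $P=P^+\cap P^-$, are closed. Their Lie algebras are $W\oplus\g^-$, $W\oplus\g^+$ and $W$. The inclusions induce isomorphisms $\pi_0(P)\to\pi_0(P^\pm)$, and $R_0$ induces an automorphism $\vartheta$ of $\pi_0(P)$ with $\vartheta^4=\mathrm{id}$.
\end{proposition}

\Proof Lemma \ref{cell} gives $P^+\cap P^-=P$, and Lemma \ref{linear} gives $\exp\mathfrak r\subset R$. Let $(\exp X,y)\in R$ with $X$ in a small fixed neighborhood of $0$. Then there are $X_t\to X$ with $\exp(e^{t(S+N)}X_t)\to y$. By Lemma \ref{proper}, $e^{t(S+N)}X_t$ has a cluster point $Y$. Thus
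\begin{equation}\label{loc}
y=\exp Y,\qquad (X,Y)\in\mathfrak r .
\end{equation}
So in exponential coordinates near $e$ the subgroup $P^+$ coincides with $W\oplus\g^-$. It is therefore closed, with that Lie algebra. The same argument applies to $P^-$, and the statement about $P$ follows. By Lemma \ref{cell}, $P^\pm$ is homeomorphic to $P\times G^\mp$, which gives the isomorphisms of component groups.

Now let $(x,y)\in R_0$ with $x\in P^\circ$. We show that $y\in P^\circ$. The group generated by $\exp\mathfrak r_0$ lies in $R_0\cap(P^\circ\times P^\circ)$ and projects onto $P^\circ$, so we may assume $x=e$. Then (\ref{loc}) gives $y\in(P^-)^\circ\cap P=P^\circ$. Hence $R_0$ induces an endomorphism $\vartheta$ of $\pi_0(P)$, and $\vartheta^4=\mathrm{id}$ by Proposition \ref{limit}(c). $\blacksquare$

\section{Chain classes of $\alpha$}

Let $G$ again be any connected Lie group and $\alpha$ any automorphism. Define
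\begin{equation*}
P^\pm=\{x\in G:\ \alpha^{n_i}(x_i)\text{ is bounded for some }x_i\to x,\ n_i\to\pm\infty\},\qquad P=P^+\cap P^-.
\end{equation*}
By (\ref{jordan}) and the compactness of $T$ and $\cK$, these are the preimages of the groups that Proposition \ref{groups} attaches to the automorphism induced on $G/T$. Since $T$ is connected, the component groups are unchanged, and $\vartheta$ acts on $\pi_0(P)$.

A \emph{class} is the union $C$ of the components of $P$ in one orbit of the group generated by $\alpha$ and $\vartheta$. We write $C^\pm$ for the union of the components of $P^\pm$ that meet $C$. By Proposition \ref{groups},
\begin{equation}\label{meet}
C^+\cap C^-=C,\qquad C^+\cap C_1^-=\emptyset\ \text{ for every class } C_1\ne C .
\end{equation}

\begin{theorem}\label{A}
Let $\alpha$ be an automorphism of a connected Lie group $G$.
\begin{itemize}
\item[(a)] The set $\{x:x\ch_\alpha x\}$ is the closed subgroup $P$. Its Lie algebra is the preimage in $\g$ of the subspace $W$ of the automorphism induced on $G/T$.
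\item[(b)] Every class is a finite union of components of $P$, and the class of $e$ is $P^\circ$.
\item[(c)] One has $x\ch_\alpha y$ if and only if $(x,y)\in C^+\times C^-$ for some class $C$.
\item[(d)] If $x\ch_\alpha y$ fails, then for some $(\cV,k)$ no $(\cV,k)$-chain of $\alpha$ leads from a point near $x$ to a point near $y$.
\end{itemize}
\end{theorem}

\Proof Put $\mathcal M=\bigcup_C C^+\times C^-$. Part (a) follows from (c), (\ref{meet}) and Proposition \ref{groups}. We prove (b), the inclusion of $\mathcal M$ in $\ch_\alpha$, and the conclusion of (d) for pairs outside $\mathcal M$. In Steps 1--3 we assume $T=\{e\}$.

\smallskip
\emph{Step 1: the classes.} The flow $\psi$ preserves $P$, hence each of its components. So $\alpha$ acts on $\pi_0(P)$ as $\kappa$ does. Its orbits there are finite because $\cK$ is compact. It commutes with $\vartheta$ because $\alpha\times\alpha$ preserves $R_0$. This proves (b).

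Let $J$ be the set of limits of $(x_i,\alpha^{n_i}x_i)$ with $n_i\to+\infty$. Every element of $\cK$ is a limit of powers $\kappa^{n_i}$ with $n_i\to+\infty$. By Proposition \ref{limit}(a),
\begin{equation}\label{J}
J=\{(x,\sigma y):(x,y)\in R,\ \sigma\in\cK\}\subset\mathcal M .
\end{equation}

\emph{Step 2: construction of chains.} Fix $(\cV,k)$ and write $x\to y$ if a $(\cV,k)$-chain of $\alpha$ joins $x$ to $y$. If $(x_i,\alpha^{n_i}x_i)$ tends to $(x,y)$, then for large $i$ the points $x,\ \alpha^kx_i,\ y$ form such a chain, with times $k$ and $n_i-k$. So the relation $\to$ contains $J$. By Proposition \ref{limit}(c), $x\to x$ for all $x\in P$. By (F1), the condition $x\to y\to x$ then defines an equivalence relation on $P$ with open equivalence classes. Hence $x\to y$ whenever $x$ and $y$ lie in the same component of $P$.

By (\ref{J}) one can pass from any component of $P$ to its images under $\vartheta$ and under $\alpha\vartheta$. The orbits are finite, so $x\to y$ for all $x,y$ in a class $C$. Finally, by (\ref{split}), $R$ relates every point of $C^+$ to a point of $C$, and it relates a point of $C$ to any given point of $C^-$. Thus $x\to y$ for all $(x,y)\in\mathcal M$.

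\smallskip
\emph{Step 3: there are no other chains.} Write $z\preceq z'$ if $z'=\alpha^nz$ for some $n\ge0$ or if $(z,z')\in\mathcal M$. This relation is transitive by (\ref{meet}) and the invariance of $C^\pm$ under $\alpha$. It is closed by (\ref{J}), since $\mathcal M$ is a union of components of the closed subgroup $P^+\times P^-$. Denote by ${\uparrow}z$ and ${\downarrow}z$ the closed sets of successors and of predecessors of $z$.

Let $(x,y)\notin\mathcal M$. As $(x,y)\notin J$, we have $\alpha^nx=y$ for only finitely many $n\geq 0$. So there is $k$ such that $\alpha^kx\not\preceq y$. Put
\[
F_0={\uparrow}\alpha^kx,\qquad F_1={\downarrow}y\ \cup\bigcup_{C\cap F_0=\emptyset}C^+ .
\]
If $F_0$ meets $C^+$, it contains $C$. Hence $F_0$ and $F_1$ are disjoint and their union contains $P$. Both sets are closed, $F_0$ contains the successors of its points, and $F_1$ contains the predecessors of its points.

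Let $z\notin F_0\cup F_1$. Then $z\notin P$, so $\alpha z\not\preceq z$. Thus $F_0\cup{\uparrow}\alpha z$ and $F_1\cup{\downarrow}z$ are disjoint. Let $h_z$ be the function that (T5) gives for this pair. It satisfies $h_z\circ\alpha\le h_z$ everywhere, with strict inequality in a neighborhood of $z$. The set $G\setminus(F_0\cup F_1)$ is nonempty because $G$ is connected. Cover it by such neighborhoods of points $z_1,z_2,\dots$, and let $h=\sum_{i\ge1}2^{-i}h_{z_i}$. Then $h=0$ on $F_0$, $h=1$ on $F_1$, and $h\circ\alpha<h$ elsewhere. In particular $\alpha$ maps $Y=\{h\le1/2\}$ into $Y'=\{h<1/2\}$.

Take $\cV$ from (F3), applied to $\alpha$ alone. Every $(\cV,k+1)$-chain of $\alpha$ that starts in the neighborhood $\alpha^{-k}(Y')$ of $x$ ends in $Y'$. It therefore misses the neighborhood $\{h>1/2\}$ of $y$.

\smallskip
\emph{Step 4: the torus.} For general $G$, part (b) and the conclusion of Step 3 are inherited from $G/T$ by taking preimages. It remains to lift the chains. By (F2) we may assume that $\cV$ is invariant under $(z,z')\mapsto(zs,z's)$ for $s\in T$. Its image $\overline{\cV}$ is an open neighborhood of the diagonal of $G/T$, and every $(\overline{\cV},k)$-chain lifts to a $(\cV,k)$-chain. We can multiply a lift by the $\alpha$-orbit of any $s\in T$, so we may prescribe either its first or its last point. Hence it suffices to join any two points of a fiber $cT$ with $c\in P$.

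Lift a closed chain at $cT$ to a chain from $c$ to some $cs_0$, of length $n$. Then $cs\to c\,\omega(s)$ for all $s\in T$, where $\omega(s)=s_0\alpha^n(s)$. By (F1) and compactness, this remains true when both ends are moved by a small amount that does not depend on $s$. The map $\omega$ preserves Haar measure, so its recurrent points are dense. It follows that $cs\to cs$ for all $s\in T$. Since $T$ is connected, the argument of Step 2 joins any two points of $cT$. $\blacksquare$

\section{Strong chain control sets of $\Sigma$}

We consider systems with the following property.
\begin{itemize}
\item[(H)] There is a compact set $\Omega\subset G$ such that every $u\in\cU$ has a point $h$ with $\varphi(k,h,u)\in\Omega$ for all $k\in\Z$.
\end{itemize}
The next result gives a sufficient condition that involves only a subgroup containing the inputs. In continuous time, a series of this kind for the whole group is what the compactness of the central subgroup provides (see \cite[Lemma 2.2]{DS}).

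\begin{proposition}\label{series}
Let $\{e\}=H_0\subset H_1\subset\dots\subset H_r$ be closed $\alpha$-invariant subgroups of $G$, each normal in the next, with $b(U)\subset H_r$. Suppose that each quotient $H_i/H_{i-1}$ is compact or is a vector group on which $\alpha$ has no eigenvalue of modulus one. Then (H) holds.
\end{proposition}

\Proof We prove by induction on $i$ that, for sequences $(c_k)_{k\in\Z}$ in a fixed compact subset of $H_i$, the equation $h_{k+1}=c_k\alpha(h_k)$ has a solution in a fixed compact subset of $H_i$. In the quotient $H_i/H_{i-1}$ this is trivial in the compact case. In the vector case it follows by summing geometric series on the stable and unstable subspaces. Lift such a solution to a sequence $h_k$ in a fixed compact subset of $H_i$. Then $c_k'=h_{k+1}^{-1}c_k\alpha(h_k)$ lies in a fixed compact subset of $H_{i-1}$. By induction we can solve $n_{k+1}=c_k'\alpha(n_k)$, and $h_kn_k$ is the required solution. $\blacksquare$

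\medskip
Let $B\subset P$ be the subgroup of points whose full $\alpha$-orbit is bounded. The following lemma should be compared with \cite{ADJ}.

\begin{lemma}\label{bounded}
The group $B/T$ is the set of common fixed points of $\eta$ and $\nu$ in $G/T$. In particular, $B$ is closed, and the union of the $\alpha$-orbits through a compact subset of $B$ is bounded.
\end{lemma}

\Proof We may assume $T=\{e\}$. On the common fixed points $\alpha$ acts through the compact group $\cK$. Conversely, let $x\in B$. Then $x\in P\subset G_0$, and $\nu_t(x)$ is bounded for $t\in\R$. The matrix $\Ad(\nu_tx)$ is a bounded polynomial in $t$, hence constant. So $z_t=x^{-1}\nu_t(x)$ lies in the identity component of the center, which is a vector group. From $z_{t+s}=z_t\nu_t(z_s)$ we get $\dot z_t=e^{tN}\dot z_0$. Thus $z_t$ is also a bounded polynomial, and $z_t=e$. $\blacksquare$

\begin{theorem}\label{B}
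Let $\Sigma$ be a discrete-time linear system on a connected Lie group that satisfies (H). Then there is a compact set $D\ni e$ such that
\[
x\ch y\quad\Longleftrightarrow\quad x\in DC^+\text{ and }y\in DC^-\text{ for some class }C .
\]
The strong chain control sets of $\Sigma$ are exactly the sets $DC$. They are pairwise disjoint, and none is chain reachable from another.

If $h:\cU\to G$ is continuous, $h(0)=e$, and the trajectory of $h(u)$ under $u$ is bounded for each $u$, then one can take $D=h(\cU)$.
\end{theorem}

\Proof \emph{Step 1: the set $D$.} By (\ref{transl}), the points with bounded full trajectory under $u$ form a left coset of $B$. This defines a map $\cU\to G/B$. It is continuous, because limits of trajectories in $\Omega$ are trajectories in $\Omega$. The space $\cU$ is contractible and locally path connected. So the map has a unique continuous lift $\beta:\cU\to G/B^\circ$ with $\beta(0)=B^\circ$. We regard $\beta(u)$ as a subset of $G$. Uniqueness of lifts gives
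\begin{equation}\label{equi}
\varphi(k,\beta(u),u)=\beta(\Theta_ku).
\end{equation}

Some compact set $\Omega_1$ meets every $\beta(u)$. A trajectory through a point of $\beta(u)\cap\Omega_1$ is the product of a trajectory in $\Omega$ and an $\alpha$-orbit through $B\cap\Omega^{-1}\Omega_1$. By Lemma \ref{bounded} we can therefore enlarge $\Omega$ so that $e\in\Omega$ and every $u$ has a trajectory $(h_j)_{j\in\Z}$ with $h_j\in\beta(\Theta_ju)\cap\Omega$ for all $j$. We call such a trajectory \emph{normal}.

Let $D=\Omega\cap\bigcup_u\beta(u)$. This set is compact. Since $B^\circ\subset P^\circ$, we have $\beta(u)C=hC$ and $\beta(u)C^\pm=hC^\pm$ for every $h\in\beta(u)$. A map $h$ as in the last assertion satisfies $h(u)\in\beta(u)$ by uniqueness of lifts, so it gives the same sets $DC$ and $DC^\pm$.

\smallskip
\emph{Step 2: intersections.} Suppose that $u$ and $u'$ agree at all times $j\ge0$, and let $h\in\beta(u)$ and $h'\in\beta(u')$. By (\ref{transl}), $h^{-1}h'$ has bounded forward $\alpha$-orbit, so it lies in $P^+$. Moving $u'$ to $u$ along a segment shows that it lies in $(P^+)^\circ$. In the same way, $h^{-1}h'\in(P^-)^\circ$ if the controls agree at all negative times.

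Now let $x\in\beta(u)C^+\cap\beta(u')C_1^-$. Let $u''$ have the past of $u'$ and the future of $u$, and take $h''\in\beta(u'')$. Then $h''^{-1}x\in C^+\cap C_1^-$. By (\ref{meet}),
\begin{equation}\label{meet2}
DC^+\cap DC^-=DC,\qquad DC^+\cap DC_1^-=\emptyset\ \text{ for }C_1\neq C .
\end{equation}

\emph{Step 3: necessity.} Consider a chain of $\Sigma$ of length $n$, with points $x_i$ and times $k_i$. Concatenate its controls, extend the result by zero to $u\in\cU$, and take a normal trajectory $(h_j)$ for $u$. Put $s_i=k_0+\dots+k_{i-1}$ and $g_i=h_{s_i}^{-1}x_i$. By (\ref{transl}),
\begin{equation}\label{mult}
(\varphi(k_i,x_i,u^i),\,x_{i+1})=(h_{s_{i+1}}\alpha^{k_i}(g_i),\ h_{s_{i+1}}g_{i+1}).
\end{equation}
Suppose that $x\ch y$. By (\ref{mult}) and (F2), for every $(\cV,k)$ there are $u$, $n$ and a normal trajectory such that a $(\cV,k)$-chain of $\alpha$ leads from $h_0^{-1}x$ to $h_n^{-1}y$. The pairs $(h_0,h_n)$ form a net in the compact set $D\times D$, indexed by $(\cV,k)$. Let $(h,h')$ be a cluster point. Theorem \ref{A}(d) gives $h^{-1}x\ch_\alpha h'^{-1}y$. Hence $x\in DC^+$ and $y\in DC^-$ for some $C$.

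\smallskip
\emph{Step 4: sufficiency.} Let $x\in\beta(u)C^+$ and $c\in C$, and fix $(\cV,k)$. By (F2) and (\ref{mult}) there is $\cV_1$ such that the product of a normal trajectory with a $(\cV_1,k)$-chain of $\alpha$ is a $(\cV,k)$-chain of $\Sigma$.

Let $u^{(r)}$ be obtained from $u$ by replacing the entries with index $j\ge r$ by $0$, and let $(h_j^{(r)})$ be a normal trajectory for it. As $r\to\infty$, the cluster points of $h_0^{(r)}$ lie in $\beta(u)$. So the bounded sequence $(h_0^{(r)})^{-1}x$ has its cluster points in $C^+$. By Theorem \ref{A} and (F1), we can fix $r$ such that a $(\cV_1,k)$-chain of $\alpha$ leads from $(h_0^{(r)})^{-1}x$ to $c$. Appending closed chains at $c$ makes its length $n$ arbitrarily large. This gives $(\cV,k)$-chains of $\Sigma$ from $x$ to $h_n^{(r)}c$.

As $n\to\infty$ we have $\Theta_nu^{(r)}\to0$. So the bounded sequence $h_n^{(r)}c$ has its cluster points in $B^\circ c\subset C$. By Theorem \ref{A} and (F1), for large $n$ the chain can be continued to $c$ with zero controls. Thus $x\ch c$.

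If $y\in\beta(u)C^-$, replace instead the entries of $u$ with $j<-r$ by $0$. The same argument gives chains from $h_{-n}^{(r)}c$ to $y$, and then from $c$ to $y$. This proves the description of $\ch$.

Finally, by (\ref{meet2}), $x\ch y\ch x$ holds if and only if $x$ and $y$ lie in the same set $DC$. By (\ref{meet2}) again, these sets are disjoint and none is chain reachable from another. By (\ref{transl}) and (\ref{equi}), every point of $DC$ has a full trajectory in $DC$. So the sets $DC$ are the strong chain control sets. $\blacksquare$

\section{Control sets and uniqueness}

We first return to the systems of \cite{CCS}. The group is $\R^+\times\R$ with product $(x,y)(z,w)=(xz,w+yz)$, and
\[
f_u(x,y)=(x,\ a(x-1)+dy+g(u)x),\qquad g(0)=0.
\]
Let $0<|d|\ne1$. Proposition \ref{series} applies to the subgroup $\{1\}\times\R$. The automorphism $f_0$ multiplies $y-a(x-1)/(1-d)$ by $d$, so $P$ is the connected curve on which this function vanishes. Let $I$ be the compact interval of initial values of the bounded full solutions of $y_{k+1}=dy_k+g(u_k)$. By Theorem \ref{B}, the only strong chain control set is
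\[
E=\Big\{\Big(x,\ \frac{a(x-1)}{1-d}+tx\Big):x>0,\ t\in I\Big\}.
\]
For $|d|<1$ this is the union of control sets obtained in \cite{CCS} for the Euclidean metric. The next result says when such a decomposition persists.

\begin{corollary}\label{union}
Suppose that $G$ has no central torus and that $b(U)\subset G^-$. Then (H) holds. The strong chain control set containing $e$ is a union of control sets if and only if every Jordan block of $d\alpha_e$ with eigenvalue of modulus one has size at most two.
\end{corollary}

\Proof By Lemma \ref{proper}, the nilpotent group $G^-$ is closed and simply connected. Proposition \ref{series} applies to its descending central series. Only the identity of $G^-$ has a bounded backward orbit. So the bounded trajectory of $u$ in $G^-$ is unique, and its initial point $h(u)$ is continuous in $u$ and depends only on the past of $u$. With $D=h(\cU)$, the set in question is $DP^\circ$. The condition on the blocks says that $W\subset\ker N$. By Lemma \ref{bounded} this means $P^\circ\subset B$.

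Assume the condition and let $g\in P^\circ$. The compact set $D\cdot\cK g\subset DP^\circ$ is forward invariant under all controls. Take two of its points, $h(u)g'$ and $h(u')g''$. Choose a large $k$ such that $\alpha^kg'=\kappa^kg'$ is close to $g''$. The inputs $u'_{-k},\dots,u'_{-1}$ steer the first point close to the second. The set is closed and forward invariant, so it is maximal with this property. It is therefore a control set, and such sets cover $DP^\circ$.

If the condition fails, take $X\in W\cap O$ with $NX\ne0$. By Lemma \ref{proper}, the sequence $\alpha^k(\exp X)$ leaves every compact set. Since $\varphi(k,e,u)\in D$ for $k\geq 0$, the trajectories from $\exp X$ leave every compact set, uniformly in the control. A point of a control set can be steered close to itself in arbitrarily large times. So the point $\exp X\in DP^\circ$ lies in no control set. $\blacksquare$

\medskip
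Under (H), the strong chain control set is unique exactly when $P$ is connected. This is so if $G$ is nilpotent, because the exponential map of $G/T$ is then a diffeomorphism and $P/T=\exp W$ by Lemma \ref{linear}. It can fail for solvable groups and for semisimple groups.

\begin{remark}\rm
Let $G=\mathbb C\rtimes\R$, with $\theta\in\R$ acting by $e^{i\theta}$, and let $\alpha(v,\theta)=(v+1-e^{i\theta},\theta)$. Then $P=\mathbb C\times2\pi\Z$. The coordinate $\theta$ is conserved, so each of these infinitely many planes is a class.
\end{remark}

\begin{remark}\rm
Let $G$ be semisimple and let $\alpha$ be conjugation by $\exp E$, with $E\ne0$ nilpotent. The computation that led to (\ref{weyl}) is reversible and, by Proposition \ref{limit}, valid in $G$. So $R$ is exactly the set of pairs that satisfy (\ref{weyl}). Thus $P$ is the Jacobson--Morozov parabolic subgroup of $E$, and $\vartheta$ is induced by conjugation by $w$ on its Levi factor. For the regular upper triangular $E$ in $SL(3,\R)$, the group $P$ consists of the upper triangular matrices. Its four components are labelled by the signs on the diagonal, and $\vartheta$ reverses their order. Hence there are three classes, one of which is disconnected.
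\end{remark}

We finish by showing that (H) cannot be omitted from Theorem \ref{B}, even on nilpotent groups.

\begin{proposition}\label{wild}
There is a linear system with one input and with $b$ of class $\mathcal C^\infty$, on a five-dimensional nilpotent Lie group, that has uncountably many strong chain control sets.
\end{proposition}

\Proof Let $G=\R\times\R^2\times\R^2$ with the product
\[
(y,v,z)(y',v',z')=(y+y',\ v+v',\ z+z'+y'v).
\]
Let $M(z_1,z_2)=(z_1,z_1+z_2)$ and $e_1=(1,0)$. Take a Cantor set $Z\subset[0,1]$ containing $0$, and a smooth function $\chi\ge0$ whose zero set is $Z$. Put $U=[-1,1]$ and
\[
\alpha(y,v,z)=(y/2,\ 2Mv,\ Mz),\qquad b(u)=\big(u,\ -4ue_1,\ (4u^2+\chi(u))e_1\big).
\]
From now on a prime denotes the value after one step. Then
\[
y'=u+y/2,\qquad z_1'=z_1+4u^2-2uy+\chi(u),\qquad z_2'=z_2+z_1 .
\]
So the function $\mu=z_1-y^2$ satisfies
\[
\mu'-\mu=\Delta:=3(u-y/2)^2+\chi(u)\ge0 .
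\]
For $c\in Z$, the constant control $c$ has a fixed point $p_c$ with $y=2c$ and $z=0$. It lies in a strong chain control set. We show that $p_c\ch p_{\tilde c}$ fails for $c<\tilde c$ in $Z$.

Choose $a\in(c,\tilde c)\setminus Z$ and $\delta>0$ with $|4s^2-4a^2|\ge3\delta$ for all $s\in Z$. Let $\sigma(y)$ be the number $(y^2-4a^2)/(2\delta)$ truncated to $[-1,1]$. If $\Delta$ is small, then $y$ and $y'$ are both close to one point of $2Z$. So there is $\delta_1>0$ such that $\Delta<\delta_1$ implies $\sigma(y)=\sigma(y')=\pm1$. Fix $\varepsilon>0$ with $\pi\varepsilon<\min(\delta,\delta_1)$, and put
\[
h=\mu+4a^2+\varepsilon\,\sigma(y)\arctan z_2 .
\]

We claim that $h\ge0$ implies $h'>0$. This is clear if $\Delta\ge\delta_1$ or if $\mu+4a^2\ge\delta$. In the remaining case $|\mu+4a^2|<\delta$ and $|y^2-4a^2|\ge2\delta$. Then $z_1=(\mu+4a^2)+(y^2-4a^2)$ is nonzero and has the sign of $\sigma(y)=\sigma(y')$. Hence $h'>h$, which proves the claim.

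Since $h(p_c)=4(a^2-c^2)>0>h(p_{\tilde c})$, (F3) shows that $p_c\ch p_{\tilde c}$ fails. The points $p_c$ therefore lie in pairwise distinct strong chain control sets. $\blacksquare$

\end{document}
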